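# Naive Bayes Classifiers over Missing Data: A Short Proof That Poisoning Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an attacker who erases cells from the training set of a Naive Bayes Classifier (NBC). The attack succeeds on a test point if the prediction for that point comes to depend on how the erased cells are refilled. Bian, Ouyang, Fan and Koutris proved that attacking multiple test points within a given budget is **NP**-complete for every number $d\ge 3$ of features. In this paper, we give (i) a short proof of their theorem, which reduces from vertex cover on arbitrary graphs and needs a single one-line estimate; and (ii) a separate reduction that extends the theorem to $d=2$. Both reductions use only two labels.

## 1. Introduction

A training set with missing values can be completed in exponentially many ways. A test point is *certifiably robust* if all completions lead to the same prediction, in which case cleaning the data cannot affect it. Bian et al. (2024) measured how fragile this guarantee is for NBC through the following problem.

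**Data Poisoning Problem:** How few cells of a clean dataset must be erased so that none of the given test points remains certifiably robust?

Their Theorem 4.4 states that the problem is **NP**-complete for every $d\ge3$. The proof starts from vertex cover on $d$-regular graphs and assigns vertices to features using an algorithmic form of Brooks' theorem. It then builds two classes of equal size with carefully chosen multiplicities, and controls products of altered frequencies with the AM–GM inequality. This work is needed because a missing cell can be used both to weaken the predicted label and to strengthen its rival. We therefore ask:

> *Is there a dataset on which strengthening the rival label is plainly useless?*

There is one, and it suffices to make the rival class large.

**Example 1.1.** Give label $l_1$ to the two rows $(1,1,1),(2,2,2)$, and label $l_2$ to the eight rows $(0,1,1),(1,2,2),\dots,(7,8,8)$. Each coordinate of the test point $(1,2,1)$ matches exactly one cell in each class. Up to a common factor, NBC scores $l_1$ at $1/4$ and $l_2$ at $1/64$. One missing cell can raise the second score only to $2/64$. An attacker with a budget of one must therefore erase one of the three matching cells with label $l_1$, which lets the first score fall to $0$.

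On such datasets, poisoning is a hitting set problem, and the rest of the proof consists of counting cells.

**Contributions.**

- We reprove the theorem of Bian et al. for every $d\ge3$ (Theorem 3.2). The proof needs no regularity, coloring or tuned multiplicities, and the dataset depends on the input graph only through its number of vertices. The only outside result we use is the **NP**-completeness of vertex cover (Karp, 1972).
- We show that the problem is already **NP**-complete for $d=2$ (Theorem 3.3). This extension is not used in the proof of Theorem 3.2.

## 2. Preliminaries

We use the model of Bian et al. (2024) and write $[n]=\{1,\dots,n\}$.

**Data Model.** A dataset is a table with $d$ attributes (features), each row of which carries a label. A *poisoned instance* $\mathcal D^\dagger$ of a complete dataset $\mathcal D$ results from overwriting some attribute cells with `NULL`.

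**Missing Values and Possible Worlds.** A *possible world* of $\mathcal D^\dagger$ fills each missing cell with a value that still occurs in $\mathcal D^\dagger$. Erasing and filling change neither the number of rows nor their labels. Our proofs also hold if the value must occur in the same attribute.

**Naive Bayes Classifier.** Fix a complete dataset and a test point $\mathbf t=(t_1,\dots,t_d)$. Suppose that $N_i$ rows have label $l_i$, and that $E_{i,j}$ of them have value $t_j$ in attribute $j$. NBC predicts the label with the largest *score*

$$
S_i(\mathbf t)=N_i\prod_{j=1}^d\frac{E_{i,j}}{N_i}=\frac{E_{i,1}\cdots E_{i,d}}{N_i^{\,d-1}}.
$$

This is the support value of Bian et al. multiplied by the total number of rows.

**Certifiable Robustness.** A test point is *certifiably robust* over $\mathcal D^\dagger$ if one label is predicted for it in all possible worlds, and *certifiably non-robust* otherwise. A tie for the top score may either count as non-robustness or be broken by a fixed order on the labels. Our proofs cover both conventions.

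**Problem Definition.** The decision version of $\mathsf{CR\text{-}NaiveBayes}^\dagger$ is the following.

> The input is a complete dataset $\mathcal D$, a set $T$ of test points and a budget $b$. Does $\mathcal D$ have a poisoned instance with at most $b$ missing cells over which every point of $T$ is certifiably non-robust?

Different test points may rely on different possible worlds.

## 3. Hardness of Data Poisoning

We prove the theorem of Bian et al. in Section 3.1 and treat two features in Section 3.2.

### 3.1. Three or More Features

Fix $d\ge 3$. For $q\ge2$, let $\mathcal D_q$ consist of the pairwise distinct rows

$$
\begin{aligned}
\mathbf a_i&=(i,\,i,\dots,i) &&\text{with label } l_1, \text{ for } i\in[q],\\
\mathbf b_i&=(i-1,\,i,\dots,i) &&\text{with label } l_2, \text{ for } i\in[q^3].
\end{aligned}
$$

Within each class, every value of $[q]$ occurs exactly once in every attribute. We say that a poisoned instance *hits* $\mathbf t\in[q]^d$ at attribute $j$ if cell $j$ of row $\mathbf a_{t_j}$ is missing. It *hits* $\mathbf t$ if it does so at some attribute.

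**Lemma 3.1.** *Let $\mathcal D^\dagger$ be a poisoned instance of $\mathcal D_q$ with fewer than $q$ missing cells, and let $\mathbf t\in[q]^d$.*

1. *If $\mathbf t$ is not hit, then it is certifiably robust.*
2. *If $\mathbf t$ is hit and all rows with label $l_2$ are intact, then it is certifiably non-robust.*

The proof, in Appendix A.1, is the computation of Example 1.1.

It remains to encode a graph. We represent a vertex $v$ by the row $\mathbf a_v$, and use test points to force the attacker to erase either cell 3 of that row or both cells 1 and 2. The second option costs one extra cell, but only that option hits the test points of the edges at $v$. The rows on which the attacker pays extra thus form a vertex cover.

**Theorem 3.2** (Bian et al., 2024). *Fix any $d\ge3$. With multiple test points and $d$ features, $\mathsf{CR\text{-}NaiveBayes}^\dagger$ is **NP**-complete, even for two labels.*

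Appendix A.2 contains the proof.

### 3.2. Two Features

For $d=2$, hitting all test points is a vertex cover problem in a bipartite graph, which is solvable in polynomial time. However, that problem becomes hard if the cover must take equally many vertices from each side. One extra test point can enforce this balance. Its score for $l_1$ is limited by the product of the numbers of cells erased in the two attributes, and a product with a bounded sum is largest when the factors are equal.

**Theorem 3.3.** *With multiple test points, two features and two labels, $\mathsf{CR\text{-}NaiveBayes}^\dagger$ is **NP**-complete.*

Appendix A.3 contains the proof.

## 4. Related Work

**Robustness over Missing Data.** Ramoni & Sebastiani (2001) bounded the NBC estimates over all completions of an incomplete dataset. Karlaš et al. (2020) studied predictions that hold in all possible worlds for nearest neighbor classifiers.

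**Data Poisoning.** The closest work is Bian et al. (2024), whose proof of Theorem 3.2 is the only earlier one we know. We keep two of its ideas: reducing from vertex cover, and erasing the only occurrence of a value to drive a score to zero. We replace its dataset, its encoding of the graph and its analysis.

**Covering Problems.** The hitting problem of Lemma 3.1 is vertex cover in $d$-partite $d$-uniform hypergraphs. It is known to be hard for $d\ge3$ (Ilie et al., 2005; Gottlob & Senellart, 2010; Sachdeva & Saket, 2011), although we prove what we need directly. Our vertex gadget is the standard replacement of a vertex by a three-vertex path, the inverse of the vertex folding of Chen et al. (2001). Our filler value $w$ plays the role of the heavy dummy vertices of Sachdeva & Saket. The problem behind Theorem 3.3, bipartite vertex cover with a budget on each side, was studied by Kuo & Fuchs (1987).

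## 5. Conclusion, Limitations, and Future Work

Making one class much larger than the other turns poisoning for NBC into a hitting set problem, and hardness follows by counting erased cells row by row.

Our instances have unbalanced classes and more test points than those of Bian et al. Like theirs, they use unsmoothed frequencies and a domain that grows with the input. It would be interesting to find an equally short argument for smoothed NBC.

## References

Bian, S., Ouyang, X., Fan, Z., and Koutris, P. Naive Bayes classifiers over missing data: Decision and poisoning. In *ICML*, 2024. arXiv:2303.04811.

Chen, J., Kanj, I. A., and Jia, W. Vertex cover: Further observations and further improvements. *Journal of Algorithms*, 41(2), 2001.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. W. H. Freeman, 1979.

Gottlob, G. and Senellart, P. Schema mapping discovery from data instances. *Journal of the ACM*, 57(2), 2010.

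Ilie, L., Solis-Oba, R., and Yu, S. Reducing the size of NFAs by using equivalences and preorders. In *CPM*, 2005.

Johnson, D. S. The NP-completeness column: An ongoing guide. *Journal of Algorithms*, 8(3), 1987.

Karlaš, B., Li, P., Wu, R., Gürel, N. M., Chu, X., Wu, W., and Zhang, C. Nearest neighbor classifiers over incomplete information: From certain answers to certain predictions. arXiv:2005.05117, 2020.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

Kuo, S.-Y. and Fuchs, W. K. Efficient spare allocation for reconfigurable arrays. *IEEE Design & Test of Computers*, 4(1), 1987.

Ramoni, M. and Sebastiani, P. Robust Bayes classifiers. *Artificial Intelligence*, 125(1–2), 2001.

Sachdeva, S. and Saket, R. Nearly optimal NP-hardness of vertex cover on $k$-uniform $k$-partite hypergraphs. arXiv:1105.4175, 2011.

## A. Missing Details in Section 3

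### A.1. Proof of Lemma 3.1

*Proof.* (1) Take any possible world. Every $E_{1,j}$ is at least $1$, because $\mathbf t$ is not hit. Every $E_{2,j}$ is at most $q$, because it was originally $1$ and fewer than $q$ cells were refilled. Since $d\ge3$,

$$
S_2(\mathbf t)\le \frac{q^d}{q^{3(d-1)}}=q^{3-2d}<q^{1-d}\le S_1(\mathbf t).
$$

Thus every possible world predicts $l_1$.

(2) The intact rows with label $l_2$ contain all of $1,\dots,q+1$ in every attribute, so these values are available for filling. Restoring the erased values gives a possible world with $S_1(\mathbf t)=q^{1-d}>q^{3(1-d)}=S_2(\mathbf t)$. Filling every missing cell with $q+1$ gives one with $S_1(\mathbf t)=0<S_2(\mathbf t)$, because $\mathbf t$ is hit. ∎

### A.2. Proof of Theorem 3.2

*Proof.* The problem is in **NP** for every $d$. A certificate consists of the poisoned instance and, for each test point, two possible worlds with different predictions (or one world with a tie, if ties count).

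For hardness, we reduce from $\mathsf{VertexCover}$ (Karp, 1972): given a graph $G=([n],E)$ and an integer $0\le k<n$, is there a set of at most $k$ vertices that meets every edge?

**Constructing the instance.** Take the dataset $\mathcal D_q$ with $q=2n$, and the budget $n+k<q$. For every $w\in[q]$, include the following test points, with all coordinates after the third equal to $w$:

$$
\begin{aligned}
&(v,w,v,\dots)\ \text{ and }\ (w,v,v,\dots) &&\text{for each vertex } v,\\
&(u,v,w,\dots) &&\text{for each edge } \{u,v\} \text{ with } u<v.
\end{aligned}
$$

There are $O(n^3)$ rows and test points, so the construction takes polynomial time.

$\boxed{\Longrightarrow}$ Let $C$ be a vertex cover with $|C|\le k$. Erase cells 1 and 2 of $\mathbf a_v$ for $v\in C$, and cell 3 of $\mathbf a_v$ for $v\in[n]\setminus C$. This erases $n+|C|\le n+k$ cells, all with label $l_1$. Either choice hits all test points of the vertex $v$, and the test points of an edge are hit through an endpoint in $C$. By Lemma 3.1(2), all test points are certifiably non-robust.

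$\boxed{\Longleftarrow}$ Suppose that at most $n+k$ missing cells make all test points certifiably non-robust. By Lemma 3.1(1), all of them are hit. Since $n+k<q$, some row $\mathbf a_w$ is intact. Consider the test points for this $w$, which cannot be hit at a coordinate equal to $w$.

The two test points of a vertex $v$ show that $\mathbf a_v$ is missing cell 3, or else both cells 1 and 2. Let $C$ be the set of vertices whose rows are missing at least two cells. Counting missing cells gives $n+|C|\le n+k$, so $|C|\le k$.

The row of a vertex outside $C$ is missing only cell 3. The test point of an edge is hit at attribute 1 or 2, so one of its endpoints lies in $C$. Hence $C$ is a vertex cover. ∎

### A.3. Proof of Theorem 3.3

*Proof.* Membership in **NP** was shown in Appendix A.2. We reduce from $\mathsf{BalancedBiclique}$: given a bipartite graph and an integer $s\ge1$, does the graph contain $K_{s,s}$? This problem is **NP**-complete (Garey & Johnson, 1979, problem GT24; Johnson, 1987).

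After adding isolated vertices, we may assume that both sides are copies of $[n]$ with $n>s$. Put $k=n-s$, so that $1\le k<n$, and let $P\subseteq[n]^2$ be the set of non-adjacent pairs. Taking complements of the two sides of the biclique, we see that a $K_{s,s}$ exists exactly when there are $X,Y\subseteq[n]$ such that

$$
|X|=|Y|=k,\quad\text{and every }(u,v)\in P\text{ has }u\in X\text{ or }v\in Y. \tag{$*$}
$$

**Constructing the instance.** Let $L=6n^2$, $c=kL-1$ and $N=nL^2$. Then $2n\le c\le N/2$.

- The rows with label $l_1$ are $\mathbf a_i=(i,i)$ for $i\in[n]$.
- The rows with label $l_2$ are $(0,i)$ and $(i,0)$ for $i\in[c]$, together with $(i,i)$ for $c<i\le N-c$.

There are $N$ rows with label $l_2$. In each attribute, they contain $0$ exactly $c$ times and each value of $[n]$ exactly once. The test points are the pairs in $P$ and $\mathbf z=(0,0)$, and the budget is $2k$. The construction takes polynomial time.

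$\boxed{\Longrightarrow}$ Given $(*)$, erase cell 1 of $\mathbf a_u$ for $u\in X$ and cell 2 of $\mathbf a_v$ for $v\in Y$. Restoring these cells gives one possible world, and filling them with $0$ gives another. The scores $(S_1,S_2)$ are as follows.

| Test point | Cells restored | Cells filled with $0$ |
|---|---|---|
| $(u,v)\in P$ | $(1/n,\ 1/N)$ | $(0,\ 1/N)$ |
| $\mathbf z$ | $(0,\ c^2/N)$ | $(k^2/n,\ c^2/N)$ |

Since $N>n$ and $c<kL$, the two worlds give opposite predictions for every test point.

$\boxed{\Longleftarrow}$ Consider a successful attack with at most $2k$ missing cells. Let $X$ and $Y$ be the sets of indices $i$ for which cell 1 and cell 2 of $\mathbf a_i$, respectively, is missing. If some $(u,v)\in P$ had $u\notin X$ and $v\notin Y$, every possible world would give it

$$
S_2\le (2k+1)^2/N<1/n\le S_1,
$$

and it would be certifiably robust. This proves the covering condition in $(*)$.

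Next, $2k(2k+1)\le L$, so every possible world satisfies

$$
S_1(\mathbf z)\le\frac{|X||Y|}{n},\qquad
S_2(\mathbf z)\ge\frac{(c-2k)^2}{N}=\frac1n\Big(k-\frac{2k+1}{L}\Big)^2>\frac{k^2-1}{n}.
$$

Because $\mathbf z$ is certifiably non-robust, some world has $S_1(\mathbf z)\ge S_2(\mathbf z)$. The integer $|X||Y|$ is therefore at least $k^2$. Together with $|X|+|Y|\le2k$, this forces $|X|=|Y|=k$, and $(*)$ holds. ∎
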